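# Limits of Debiasing Rao-Blackwellized Scores on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of the bias of ambient denoising score matching (DSM) on a manifold can be removed. Rawal (2026) showed that the Rao-Blackwellized target equals the intrinsic score up to an explicit term of order $\sigma^2$. We prove that, given this target at $m$ noise levels of order $\sigma$ and the local shape of the embedding to order $p+1$, the best possible error has order $\sigma^{2(m+p)}$. The lower bound holds for arbitrary procedures and on every closed manifold. In a large enough ambient space, it holds arbitrarily near every embedding and density. In particular, the $\sigma^4$ error left by Rawal's correction is optimal for the information it uses. We also find the least $\sigma^2$ bias over all isometric embeddings: it is the norm of an explicit Killing field that measures the skewness of the score. If the manifold has no nonzero Killing fields, any finite number of bias coefficients can be prescribed freely.

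## 1 Introduction

Under the manifold hypothesis, data follow a density $q$ on a manifold $M$, and the natural object to learn is the intrinsic score $\ell=\nabla\log q$. Ambient DSM adds noise in the surrounding Euclidean space, so what it learns also depends on the embedding. Rawal (2026, Theorem 5.2) quantified this for the Rao-Blackwellized target $r_\sigma$, the mean of the tangent denoising target given the nearest point on the manifold:

$$
r_\sigma=\ell+\sigma^2\Big[\tfrac12\nabla(\operatorname{div}\ell+|\ell|^2)+(\tfrac12W_H-\operatorname{Ric}^\sharp)\ell+\tfrac12\mathcal C_M\Big]+O(\sigma^4). \tag{1}
$$

Here $W_H$ is the Weingarten operator of the mean curvature vector, and $\mathcal C_M$ is a contraction of the second fundamental form with its derivative. Subtracting the bracket, with $r_\sigma$ in place of $\ell$, leaves an error of order $\sigma^4$.

This raises a question: *could a better correction, or a better embedding, do more?*

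We give three answers.

1. **The optimal debiasing rate is $\sigma^{2(m+p)}$.** Each additional factor of $\sigma^2$ costs one more noise level or one more order of local geometry. Knowing the whole embedding to accuracy $\delta$ improves the rate by exactly a factor $\delta$ (Theorems 5.1 and 5.2).

2. **The least $\sigma^2$ bias has a closed form.** Over all isometric embeddings, the minimum $L^2(q)$ norm of the bracket in (1) is
$$
\tfrac14\sup\big\{\mathbb E_q[\langle\ell,K\rangle|\ell|^2]:\ K\text{ Killing},\ \mathbb E_q|K|^2\le1\big\}.
$$

3. **Killing fields are the only obstruction at any order.** Modulo Killing fields, the first $k$ bias coefficients can be any $k$ vector fields. On a manifold without continuous symmetries, every density therefore has an embedding with bias $O(\sigma^{2k+2})$. The same holds for von Mises-Fisher, Bingham and Kent densities on round spheres (Theorem 6.1 and Corollary 6.3).

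## 2 Relation to Prior Work

**Small-noise expansions.** DSM rests on Tweedie's formula (Efron, 2011; Vincent, 2011). Low-order expansions of the ambient score near a manifold appear in Li and Yao (2026) and, with boundaries and corners, in Brosse and Dalalyan (2026). The closest work is Rawal (2026), from which we take the target $r_\sigma$ and formula (1). These papers expand around a given embedding. We vary the embedding while keeping the metric fixed, and we know of no earlier lower bound for the resulting debiasing problem.

**Extrapolation and optimal recovery.** Combining several scales to cancel bias is Richardson extrapolation. It is used for kernel estimates by Schucany and Sommers (1977) and for Euclidean noisy scores by Leban (2025). Our upper bound applies this classical idea, and our contribution is the matching lower bound. We borrow the use of the Borsuk-Ulam theorem from the theory of widths (Pinkus, 1985).

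**Isometric embeddings.** Our constructions use the twists and free maps of Nash (1954, 1956). Gromov (1986, §3.1.5; 2022) prescribes the quartic form $|\mathrm{II}(v,v)|^2$ along with the metric. We need a smooth version for forms of every even degree. We prove it in Appendix C by their method, for which we claim no novelty.

## 3 Setup

Fix a closed connected smooth Riemannian manifold $(M,g)$ of dimension $d\ge1$. An *instance* $(F,q)$ consists of a smooth isometric embedding $F:M\to\mathbb R^D$ and a smooth positive probability density $q$. Let

$$
X=F(Z)+\sigma\xi,\qquad Z\sim q,\qquad \xi\sim\mathcal N(0,I_D).
$$

Let $\mathcal E_\sigma$ be the event that $X$ is within $r_0$ of $F(M)$. We take $r_0$ small enough that every embedding under comparison has reach at least $2r_0$. With $\pi$ the nearest-point map to $M$ and $P_T$ the tangent projection,

$$
r_\sigma[F,q](z)=\mathbb E\big[\sigma^{-2}P_T(z)(F(Z)-X)\ \big|\ \pi(X)=z,\ \mathcal E_\sigma\big].
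$$

We regard $r_\sigma$ as a vector field on $M$ through $dF$. For a normal vector $u$, define $W_u$ by $\langle W_uv,v'\rangle=\langle\mathrm{II}(v,v'),u\rangle$. An instance is *$(L,n)$-bounded* if $\|F\|_{C^n},\|\log q\|_{C^n}\le L$. Neighborhoods refer to the $C^\infty$ topology.

Let $\mathfrak k$ be the finite-dimensional space of Killing fields, and $\Pi_q$ the $L^2(q)$-orthogonal projection onto it. Let $\mathcal P_a$ be the space of smooth functions on $TM$ that are homogeneous polynomials of degree $a$ on each fiber.

**Definition 3.1 (Local shape).** The *shape forms* of a smooth map $F:M\to\mathbb R^D$ are

$$
\Phi_j(F)(v)=\Big|\tfrac{d^j}{dt^j}\Big|_{t=0}F(\operatorname{Exp}_z tv)\Big|^2,\qquad v\in T_zM,
$$

so that $\Phi_j(F)\in\mathcal P_{2j}$. Two embeddings have the same *local shape of order $j$* if their forms $\Phi_1,\dots,\Phi_j$ agree everywhere.

For an isometric embedding, $\Phi_1=g$ and $\Phi_2(v)=|\mathrm{II}(v,v)|^2$. By Lemma B.1, the local shape of order $j$ determines all inner products $\langle\nabla^aF,\nabla^bF\rangle$ with $a,b\ge1$ and $a+b\le2j+1$. Knowing it is thus equivalent to knowing the $j$-jet of $F$ at each point, up to a rigid motion depending on the point. Order two determines every geometric quantity in (1), including $\mathcal C_M$.

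## 4 Dependence of $r_\sigma$ on the Embedding

### 4.1 Divergence Form

Let $\mu_\sigma$ be the density of $X$, and let $\operatorname{adj}$ denote the adjugate. Integrating over normal vectors $u$ at $z$ with $|u|<r_0$, set

$$
f_\sigma(z)=\int\mu_\sigma(F(z)+u)\det(I-W_u)\,du,\qquad
\Theta_\sigma(z)=\int\mu_\sigma(F(z)+u)\operatorname{adj}(I-W_u)\,du .
$$

By the tube formula, $f_\sigma$ is the density of $\pi(X)$ on $\mathcal E_\sigma$. The tensor $\Theta_\sigma$ is symmetric.

**Proposition 4.1.** *For every $\sigma>0$, $f_\sigma r_\sigma=\operatorname{div}\Theta_\sigma$. In particular, $\int_M f_\sigma\langle r_\sigma,K\rangle=0$ for every $K\in\mathfrak k$.*

*Proof.* Extend a vector field $Y$ to the tube by $\tilde Y=(dF\,Y)\circ\pi$. This extension is tangent to the boundary of the tube. Since $d\pi=(I-W_u)^{-1}P_T$, its divergence is $\operatorname{tr}(\nabla Y\,(I-W_u)^{-1})$. Tweedie's formula and the divergence theorem give

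$$
\int_M f_\sigma\langle r_\sigma,Y\rangle=\int_{\rm tube}\langle\nabla\mu_\sigma,\tilde Y\rangle=-\int_{\rm tube}\mu_\sigma\operatorname{div}\tilde Y=-\int_M\operatorname{tr}(\nabla Y\,\Theta_\sigma).
$$

This proves the identity. If $Y$ is Killing, then $\nabla Y$ is skew and the last integrand vanishes. ∎

### 4.2 Triangular Structure

Define a map from $\mathcal P_{2j+2}$ to symmetric tensors by

$$
\Lambda_j\Phi=\frac{(-1)^{j+1}}{(2j+2)!}\,\mathbb E\big[\nabla_v^2\Phi(w)\big],\qquad w\sim\mathcal N(0,I_{T_zM}).
$$

**Proposition 4.2.** *There are vector fields $V_j[F,q]$, with $V_0=\ell$, having the following properties.*

*(a) Each $V_j$ is a polynomial, with coefficients determined by $g$, in finitely many derivatives of $\ell$ and $F$. For all $N,n$ there is $n'$ such that, as $\sigma\to0$,*
$$
\Big\|r_\sigma-\sum_{j=0}^N\sigma^{2j}V_j\Big\|_{C^n}=O(\sigma^{2N+2})
$$
*uniformly over $(L,n')$-bounded instances in $\mathbb R^D$.*

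*(b) If $F$ and $F'$ have the same local shape of order $j\ge1$, then $V_i[F',q]=V_i[F,q]$ for $i<j$, and*
$$
V_j[F',q]-V_j[F,q]=q^{-1}\operatorname{div}\Big(q\,\Lambda_j\big(\Phi_{j+1}(F')-\Phi_{j+1}(F)\big)\Big). \tag{2}
$$

*(c) $\Lambda_j$ has a pointwise linear, $O(d)$-equivariant right inverse $\iota_j$. Also, $\Lambda_j(|v|^{2j+2})$ is a constant multiple of $I$.*

The proof is in Appendix B. Part (a) is Laplace's method, and part (b) is the fact on which our results rest. For a curve of curvature $\kappa$, we have $\Lambda_1\Phi_2=\kappa^2/2$. Its derivative is the drift $\kappa\kappa'$ found by Rawal.

### 4.3 Prescribing the Shape Forms

To use (2), we must change one shape form while keeping the lower ones exactly fixed. Write $\Phi^k=(\Phi_1,\dots,\Phi_k)$. Let $\mathcal Q_k$ be the interior of the set of all $\Phi^k(G)$, where $G$ ranges over smooth maps from $M$ to Euclidean spaces.

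**Proposition 4.3.** *Let $k\ge1$.*

*(a) For every isometric embedding $F_0$ there is a $D$ with the following property. Every neighborhood of $F_0$ in $C^\infty(M,\mathbb R^D)$ contains an isometric embedding $F$ at which $\Phi^k$ has a smooth local right inverse $\mathcal N$, with $\mathcal N(\Phi^k(F))=F$.*

*(b) We have $g\in\mathcal Q_1$, and each point of $\mathcal Q_k$ is realized by an embedding. If $Q\in\mathcal Q_k$, $\psi\in\mathcal P_{2k+2}$, and $b$ is a smooth positive function, then $(Q,\ \psi+Cb|v|^{2k+2})\in\mathcal Q_{k+1}$ for all large constants $C$.*

In (a), $F_0$ is padded with zero coordinates. The proof is in Appendix C.

We must also invert the divergence in (2). Appendix A supplies a symmetric tensor $R_qY$, linear in the vector field $Y$ and smooth in $(q,Y)$, such that

$$
q^{-1}\operatorname{div}(q\,R_qY)=Y-\Pi_qY. \tag{3}
$$

## 5 Optimal Debiasing Rate

Fix integers $m\ge1$ and $p\ge0$, and distinct numbers $c_1,\dots,c_m>0$. A *debiasing rule* is any function that estimates $\ell$ from three inputs:

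- the local shape of order $p+1$;
- an approximation of $F$ with $C^n$ error at most $\delta$;
- approximations of $r_{c_1\sigma},\dots,r_{c_m\sigma}$ with $C^n$ error at most $\sigma^n$.

The rule may be nonlinear and nonlocal. Below, superscripts $\pm$ refer to two instances $(F^\pm,q^\pm)$.

We will use the fact that $(c_i^{2j})_{i\le m,\,j\in J}$ is invertible for any set $J$ of $m$ nonnegative integers. Indeed, by Descartes' rule, a nonzero polynomial with at most $m$ terms has fewer than $m$ positive roots.

### 5.1 Upper Bound

**Theorem 5.1.** *For every $N$ there is an $n$ such that, for small $\sigma$, any two $(L,n)$-bounded instances in $\mathbb R^D$ with the same local shape of order $p+1$ satisfy*

$$
\|\ell^+-\ell^-\|_\infty\le C\Big(\sigma^{2(m+p)}\|F^+-F^-\|_{C^n}+\max_i\|r^+_{c_i\sigma}-r^-_{c_i\sigma}\|_{C^n}+\sigma^N\Big).
$$

*The constant $C$ does not depend on $\sigma$ or on the two instances.*

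*Proof.* We may assume $N\ge m+p$. Write $\varepsilon$ for the expression in parentheses, and put $e_b=\|\ell^+-\ell^-\|_{C^b}$. Let $a$ bound the orders of the derivatives in $V_1,\dots,V_N$. For $n$ large, $j\le N$ and $b\le Na$, Proposition 4.2 gives

$$
\|V_j^+-V_j^-\|_{C^b}\le Ce_{b+a}+C\,\mathbf 1_{j>p}\|F^+-F^-\|_{C^n}.
$$

Choose weights with $\sum_i\omega_i=1$ and $\sum_i\omega_ic_i^{2j}=0$ for $p<j<m+p$. Expanding $\sum_i\omega_i(r^+_{c_i\sigma}-r^-_{c_i\sigma})$ yields $e_b\le C\sigma^2e_{b+a}+C\varepsilon$. After $N$ iterations, $e_0\le C\sigma^{2N}+C\varepsilon$. ∎

### 5.2 Lower Bound

**Theorem 5.2.** *For every instance $(F_0,q_0)$ there is a $D$ such that each neighborhood $\mathcal U$ of $(F_0,q_0)$, among instances in $\mathbb R^D$, admits a $\delta_0>0$ with the following property. For every $n$ there are $C_n,\sigma_n>0$ such that, whenever $0<\sigma\le\sigma_n$ and $0<\delta\le\delta_0$, some two instances in $\mathcal U$ have the same local shape of order $p+1$ and satisfy*

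$$
\|F^+-F^-\|_{C^n}\le C_n\delta,\qquad
\max_i\|r^+_{c_i\sigma}-r^-_{c_i\sigma}\|_{C^n}\le\sigma^n,
$$

$$
\|\ell^+-\ell^-\|_{L^2(M)}=2\delta\,\sigma^{2(m+p)}.
$$

Neither $D$ nor $\delta_0$ depends on $n$. The targets can thus agree beyond any given power of $\sigma$, while the gap between the scores stays the same.

The full proof is in Appendix D. It perturbs $\log q_0$ by $\sigma^{2(m+p)}\phi$ and then bends the embedding, so that changes in $V_{p+1},\dots,V_{p+m}$ cancel the perturbation at the $m$ observed levels. By (3), this works modulo Killing fields. The Borsuk-Ulam theorem then supplies a $\phi$ for which $\phi$ and $-\phi$ leave the same Killing fields behind.

**Corollary 5.3 (Minimax rate).** *Fix $A>0$, take $n$ large enough, and take $D$ as in Theorem 5.2. Let $L$ be large enough that the $(L,n)$-bounded instances contain a neighborhood of $(F_0,q_0)$. For small $\sigma$ and $\sigma^A\le\delta\le1$, the minimax $L^2$ error of debiasing rules over these instances is of order $\delta\sigma^{2(m+p)}$.*

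*Proof.* For the upper bound, output the score of any instance in the class that is consistent with the inputs. Apply Theorem 5.1 with $n\ge N\ge A+2(m+p)$.

For the lower bound, apply Theorem 5.2 with $\delta\min(\delta_0,1/C_n)$ in place of $\delta$. The exact data of $(F^+,q^+)$ are then valid inputs for both instances. Any output is at least half the gap away from one of the two scores. ∎

## 6 Optimal Embeddings

We now fix $q$ and choose the embedding, in any ambient dimension.

### 6.1 General Case

Define $K_q\in\mathfrak k$ by

$$
\mathbb E_q\langle K_q,K\rangle=-\tfrac14\,\mathbb E_q\big[\langle\ell,K\rangle|\ell|^2\big]\qquad\text{for all }K\in\mathfrak k .
$$

**Theorem 6.1.** *Let $q$ be a smooth positive density and let $k\ge1$.*

*(a) For any smooth vector fields $Y_1,\dots,Y_k$, some isometric embedding has $V_j-Y_j\in\mathfrak k$ for $1\le j\le k$.*

*(b) A smooth vector field $Y$ is the coefficient $V_1$ of some isometric embedding if and only if $\Pi_qY=K_q$. Consequently,*
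$$
\min_F\ \lim_{\sigma\to0}\ \sigma^{-2}\|r_\sigma[F,q]-\ell\|_{L^2(q)}=\|K_q\|_{L^2(q)} .
$$

*(c) Suppose a group $\Gamma$ of isometries preserves $q$ and fixes no nonzero Killing field. Then some isometric embedding has $r_\sigma=\ell+O(\sigma^{2k+2})$ uniformly on $M$.*

*Proof.* (a) Start from $g\in\mathcal Q_1$. Suppose that embeddings realizing $Q\in\mathcal Q_j$ have the required $V_1,\dots,V_{j-1}$, and let $F$ be one of them. Put

$$
Q_{j+1}=\Phi_{j+1}(F)+\iota_jR_q\big(Y_j-V_j[F,q]\big)+Cq^{-1}|v|^{2j+2}. \tag{4}
$$

For large $C$, Proposition 4.3(b) gives $(Q,Q_{j+1})\in\mathcal Q_{j+1}$. The last term of (4) contributes nothing to (2), since a constant multiple of $I$ has zero divergence. By (2) and (3), an embedding $F'$ realizing $(Q,Q_{j+1})$ keeps the earlier coefficients and has

$$
V_j[F',q]=Y_j-\Pi_q\big(Y_j-V_j[F,q]\big). \tag{5}
$$

This completes the induction.

(b) For smooth $\psi$, the function $\psi\circ\pi$ is constant along normal lines. Its Euclidean Laplacian on $F(M)$ is therefore $\Delta_M\psi$. Expanding $\mathbb E[\psi(\pi(X));\mathcal E_\sigma]$ shows that the $\sigma^2$ coefficient of $f_\sigma$ is $\frac12\Delta_Mq$. For $K\in\mathfrak k$, Proposition 4.1 at order $\sigma^2$ gives

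$$
\begin{aligned}
\int q\langle V_1,K\rangle&=-\tfrac12\int\Delta_Mq\,\langle\ell,K\rangle
=\tfrac12\int q\,\big\langle\ell,\nabla\langle\ell,K\rangle\big\rangle\\
&=\tfrac14\int q\,K(|\ell|^2)
=-\tfrac14\int q\langle\ell,K\rangle|\ell|^2 .
\end{aligned}
$$

The second line uses that $\nabla K$ is skew and $\nabla\ell$ is symmetric. Hence $\Pi_qV_1=K_q$ for every embedding.

Conversely, suppose $\Pi_qY=K_q$. Part (a) gives an embedding for which $V_1-Y$ both lies in $\mathfrak k$ and is orthogonal to it, so $V_1=Y$. The admissible field of least norm is $K_q$ itself.

(c) Run the induction in (a) with $Y_j=0$, keeping $Q$ invariant under $\Gamma$. At step $j$, use Proposition 4.3(b) to choose $F$ with $\Phi_{j+1}(F)=C'|v|^{2j+2}$. For $\tau\in\Gamma$, the embeddings $F\circ\tau$ and $F$ then have the same local shape of order $j+1$. Hence

$$
\tau^*V_j[F,q]=V_j[F\circ\tau,q\circ\tau]=V_j[F,q].
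$$

So $\Pi_qV_j[F,q]$ is an invariant Killing field, and it vanishes. Thus (5) is zero. The form (4) is again invariant, because $\iota_j$ and $R_q$ commute with $\Gamma$. ∎

**Remark 6.2.** (i) If $\mathfrak k=0$, part (c) applies to every $q$. If $\mathfrak k\ne0$, then $K_q\ne0$ for an open dense set of densities, and for these no embedding beats the rate $\sigma^2$.

To see this, fix a nonzero $K\in\mathfrak k$. The functional $\lambda\mapsto\int e^\lambda(K\lambda)|\nabla\lambda|^2$ is continuous and analytic along lines, so it suffices to find one $\lambda$ where it is nonzero. Take a local coordinate with $Kx_1=1$, a bump function $\chi\ge0$ in its chart, and $\lambda=\omega^{-1}\chi\,(\sin\omega x_1+\frac12\sin2\omega x_1)$. As $\omega\to\infty$, the functional tends to $\frac34\int\chi^3|\nabla x_1|^2>0$.

(ii) For uniform $q$, formula (1) gives $V_1=\frac12\mathcal C_M$. The possible drifts $\mathcal C_M$ are therefore exactly the fields $L^2$-orthogonal to $\mathfrak k$. In particular, every closed Riemannian manifold has an isometric embedding with $\mathcal C_M\equiv0$. A parallel second fundamental form, which forces $g$ to be locally symmetric, is sufficient for zero drift but not necessary.

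### 6.2 Hyperspheres

**Corollary 6.3.** *Let $q$ be a smooth positive density on the round $S^d$ that is even in each of the first $d$ coordinates. For every $k$, some isometric embedding of $S^d$ has $r_\sigma=\ell+O(\sigma^{2k+2})$.*

*Proof.* The Killing fields are the skew matrices of size $d+1$. A skew matrix that commutes with the $d$ coordinate reflections is zero. Apply Theorem 6.1(c). ∎

After a rotation, this covers the von Mises-Fisher, Bingham and Kent families. On the standard $S^2$, only the geometric terms of (1) cancel. These embeddings cancel the Tweedie term too, along with any fixed number of later terms.

## 7 Discussion

**Optimality of the curvature correction.** The correction suggested by (1) uses one noise level and the local shape of order two, so $m=p=1$. By Corollary 5.3, its $\sigma^4$ error is optimal. A second noise level, or the local shape of order three, gives $\sigma^6$ and no more.

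**Generation.** The densities built for Theorem 5.2 differ in total variation by order $\delta\sigma^{2(m+p)}$. The lower bound therefore also applies to any sampler that uses only these inputs, including Langevin dynamics with a corrected drift.

**Limitations and open directions.** Our lower bound concerns post-processing of the fields $r_\sigma$ on $M$. It does not cover methods that use the exact embedding, the training samples, or a different regression target. Some extra codimension is needed, since a rigid embedding is determined by its metric, and we have not optimized $D$. The embeddings of Section 6 depend on $q$ and $k$, so they do not give an algorithm. We leave open the best order of bias when $K_q=0$ but Theorem 6.1(c) does not apply.

## References

- Berger, M. and Ebin, D. (1969). Some decompositions of the space of symmetric tensors on a Riemannian manifold. *J. Differential Geom.* 3.
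- Brosse, N. and Dalalyan, A. (2026). Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514.
- Efron, B. (2011). Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* 106.
- Federer, H. (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93.
- Gromov, M. (1986). *Partial Differential Relations*. Springer.
- Gromov, M. (2022). Isometric immersions with controlled curvatures. arXiv:2212.06122.
- Hamilton, R. (1982). The inverse function theorem of Nash and Moser. *Bull. Amer. Math. Soc.* 7.
- Leban, A. (2025). Energy-Tweedie: Score meets score, energy meets energy. arXiv:2512.23818.
- Li, R. and Yao, Z. (2026). Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133.
- Nash, J. (1954). $C^1$ isometric imbeddings. *Ann. of Math.* 60.
- Nash, J. (1956). The imbedding problem for Riemannian manifolds. *Ann. of Math.* 63.
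- Pinkus, A. (1985). *n-Widths in Approximation Theory*. Springer.
- Rawal, D. (2026). Rao-Blackwellized score matching on manifolds. arXiv:2605.25567.
- Schucany, W. and Sommers, J. (1977). Improvement of kernel type density estimators. *J. Amer. Statist. Assoc.* 72.
- Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Comput.* 23.

## A Results Used from Geometry and Analysis

**Nash embedding** (Nash, 1956). Every closed smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space.

**Nash-Moser surjectivity** (Hamilton, 1982, Theorem III.1.1.3). Consider a smooth tame map from an open subset of a tame Fréchet space to a tame Fréchet space. If its derivative has a smooth tame family of right inverses, then the map has a smooth local right inverse through each point of its domain. Spaces of smooth sections over a closed manifold are tame, and nonlinear differential operators between them are smooth tame maps.

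**Reach** (Federer, 1959, Theorem 4.18). If $F(M)$ has reach at least $2r_0$, the normal component at $z$ of $F(y)-F(z)$ has norm at most $|F(y)-F(z)|^2/(4r_0)$. We also use the standard fact that, under a reach bound, points at geodesic distance bounded below have chordal distance bounded below.

**Inverting the divergence** (Berger and Ebin, 1969). The operator $\operatorname{div}\circ\operatorname{sym}\nabla$ on vector fields is elliptic and self-adjoint, with kernel $\mathfrak k$. On the $L^2(M)$-orthogonal complement of $\mathfrak k$, the map $\mathsf G=\operatorname{sym}\nabla\circ(\operatorname{div}\circ\operatorname{sym}\nabla)^{-1}$ is thus a continuous linear right inverse of $\operatorname{div}$. It commutes with isometries. Setting $R_qY=q^{-1}\mathsf G\big(q(Y-\Pi_qY)\big)$ gives (3).

**Borsuk-Ulam.** A continuous map $S^a\to\mathbb R^a$ takes equal values at some antipodal pair.

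## B Proof of the Triangular Expansion

We express $f_\sigma$ and $\Theta_\sigma$ through the function $\rho(x,y)=\frac12|F(x)-F(y)|^2$. We first show how the shape forms control $\rho$.

**Lemma B.1 (Chord comparison).** *Suppose $\Phi_i(F')=\Phi_i(F)$ for $i\le j$. In normal coordinates at any $z$, there is a Taylor expansion*

$$
(\rho'-\rho)(x,y)=\Psi(y-x)+O\big((|x|+|y|)^{2j+3}\big),\qquad
\Psi=\frac{(-1)^j}{(2j+2)!}\big(\Phi_{j+1}(F')-\Phi_{j+1}(F)\big)\Big|_{T_zM}.
$$

*In particular, the tensors $\langle\nabla^aF,\nabla^bF\rangle=-\nabla_x^a\nabla_y^b\rho|_{x=y}$ agree for $F$ and $F'$ when $a,b\ge1$ and $a+b\le2j+1$.*

*Proof.* Suppose all derivatives of $\rho'-\rho$ of order below $n$ vanish along the whole diagonal. This holds for $n=1$. Taylor expansion in the variables $(x,y-x)$ gives

$$
(\rho'-\rho)(x,y)=\Psi_n(y-x)+O\big((|x|+|y|)^{n+1}\big),
$$

with $\Psi_n$ homogeneous of degree $n$. If $n$ is odd, symmetry in $x$ and $y$ forces $\Psi_n=0$. If $n=2i$, put $x=\alpha v$ and $y=\beta v$, and apply $\partial_\alpha^i\partial_\beta^i$ at zero. This gives

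$$
-\big(\Phi_i(F')-\Phi_i(F)\big)(v)=(-1)^i(2i)!\,\Psi_{2i}(v).
$$

So the induction advances until $n=2j+2$, where it gives the stated formula. ∎

*Proof of Proposition 4.2.* (a) Split $F(y)-F(z)=s+h$ into tangent and normal parts at $z$, and put $A=I-W_h$. Then

$$
s=-\nabla_x\rho(x,y)|_{x=z},\qquad A=\nabla_x^2\rho(x,y)|_{x=z}. \tag{6}
$$

For normal $u$ with $|u|<r_0$, the reach bound gives $|F(y)-F(z)-u|^2\ge\frac12|F(y)-F(z)|^2$. In the integral over $y$ that defines $\mu_\sigma$, we may therefore insert a smooth cutoff $\chi$ to a small fixed geodesic ball about $z$. The error and its $z$-derivatives are exponentially small. Choose the ball so that $|h|\le r_0/2$ and $|s|\ge|v|/2$ on it, where $y=\operatorname{Exp}_zv$. The restriction $|u|<r_0$ may then be dropped, again at exponentially small cost.

Substitute $v=\sigma w$ and $u=h+\sigma\eta$, where $\eta$ is a standard Gaussian vector in the normal space. Up to these errors,

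$$
\Theta_\sigma(z)=\int_{T_zM}a(\sigma w)\,\gamma\Big(\frac{s(\sigma w)}\sigma\Big)\,\mathbb E_\eta\operatorname{adj}\big(A(\sigma w)-\sigma W_\eta\big)\,dw. \tag{7}
$$

Here $\gamma$ is the standard Gaussian density, and $a(v)$ is $\chi(v)q(\operatorname{Exp}_zv)$ times the Jacobian of $\operatorname{Exp}_z$. The same formula with $\det$ in place of $\operatorname{adj}$ gives $f_\sigma$.

The function $s(\sigma w)/\sigma=\int_0^1Ds(\theta\sigma w)w\,d\theta$ is smooth through $\sigma=0$, and has norm at least $|w|/2$ on the support of $a(\sigma w)$. Each $(\sigma,z)$-derivative of the integrand is thus bounded by a polynomial in $w$ times $e^{-|w|^2/8}$. These bounds involve finitely many derivatives of $F$ and $q$. Both integrals are therefore smooth in $(\sigma,z)$, with uniform Taylor remainders. They are even in $\sigma$, by the substitution $(w,\eta)\mapsto(-w,-\eta)$, and at $\sigma=0$ they equal $qI$ and $q$.

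Their Taylor coefficients are linear in the derivatives of $q$ and polynomial in those of $F$. Each $\nabla^bq/q$ is a polynomial in $\ell$ and its derivatives. Part (a) now follows from $r_\sigma=f_\sigma^{-1}\operatorname{div}\Theta_\sigma$.

(b) Compare (7) for $F$ and $F'$. The factor $a$ is common to both. For $j\ge2$, so is the law of $W_\eta$, because its covariance is $\langle\nabla^2F,\nabla^2F\rangle$.

For $j=1$, the $\sigma^2$ term of any minor of $A-\sigma W_\eta$ is a linear combination of $2\times2$ minors of $W_\eta$. By the Gauss equation, their means are components of the Riemann tensor. For a given matrix $A$, the two expectations over $\eta$ therefore differ by $O(\sigma^4)$, which does not affect order $\sigma^2$.

It remains to vary $s$ and $A$. By (6) and Lemma B.1,

$$
\frac{s'(\sigma w)-s(\sigma w)}\sigma=\sigma^{2j}\nabla\Psi(w)+O(\sigma^{2j+1}),\qquad
A'(\sigma w)-A(\sigma w)=\sigma^{2j}\nabla^2\Psi(w)+O(\sigma^{2j+1}).
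$$

The derivatives of $\det$ and $\operatorname{adj}$ at $I$ in direction $S$ are $\operatorname{tr}S$ and $(\operatorname{tr}S)I-S$. Hence, up to $O(\sigma^{2j+1})$,

$$
\begin{aligned}
f'_\sigma-f_\sigma&=\sigma^{2j}q\,\mathbb E\big[\Delta\Psi-\langle w,\nabla\Psi\rangle\big],\\
\Theta'_\sigma-\Theta_\sigma&=\sigma^{2j}q\,\mathbb E\big[(\Delta\Psi-\langle w,\nabla\Psi\rangle)I-\nabla^2\Psi\big].
\end{aligned}
$$

Gaussian integration by parts gives $\mathbb E[\Delta\Psi-\langle w,\nabla\Psi\rangle]=0$. So the coefficients of $f_\sigma$ agree through order $\sigma^{2j}$. Those of $\Theta_\sigma$ agree below that order, and at that order differ by $-q\,\mathbb E\nabla^2\Psi$. Proposition 4.1 gives (b).

(c) The map $S\mapsto\mathbb E\nabla^2\big(|w|^{2j}S(w,w)\big)$ on symmetric matrices is $O(d)$-equivariant. It therefore preserves the scalar and traceless subspaces. It sends $I$ to a positive multiple of $I$. For traceless $S\ne0$, integrating by parts twice shows that the inner product of $S$ with its image is $\mathbb E[|w|^{2j}S(w,w)^2]>0$. The map is thus invertible, which gives $\iota_j$. ∎

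## C Proof of Proposition 4.3

Let $\mathsf X:\mathcal P_a\to\mathcal P_{a+1}$ be differentiation along the geodesic flow of $g$. It is a derivation, and $\Phi_j(F)=|\mathsf X^jF|^2$. Concatenating maps adds their shape forms, and $\Phi^k(cF)=c^2\Phi^k(F)$.

*Proof of (a).* Call a map *free* if its partial derivatives of orders $1,\dots,2k$ are linearly independent at every point. This condition is open, and it survives appending coordinates.

The monomials of degree at most $2k$ in the coordinates of any embedding form a free map $G$, since their linear combinations realize every $2k$-jet. For small $\epsilon$, Nash's theorem embeds the metric $g-\epsilon^2\Phi_1(G)$ by some $G'$. Then $F_*=(\epsilon G,G')$ is a free isometric embedding. So is $F=(\cos\theta\,F_0,\sin\theta\,F_*)$ for small $\theta>0$, and $F\to F_0$ as $\theta\to0$.

We next invert the derivative of $\Phi^k$ at any free map $F$. For a variation $Y$, put $y_a=\langle\mathsf X^aF,Y\rangle\in\mathcal P_a$. The Leibniz rule gives

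$$
D\Phi_j(F)Y=2\langle\mathsf X^jF,\mathsf X^jY\rangle=2\sum_{i=0}^j(-1)^i\binom ji\mathsf X^{j-i}y_{j+i}.
$$

To solve $D\Phi_j(F)Y=\psi_j$ for $j\le k$, set $y_a=0$ for odd $a$. The equations then determine $y_2,y_4,\dots,y_{2k}$ in turn, as linear differential expressions in $\psi$.

Because $F$ is free, the pointwise linear map $Y\mapsto(y_1,\dots,y_{2k})$ is onto. Its least-norm right inverse depends smoothly on the $2k$-jet of $F$. We have obtained a right inverse of $D\Phi^k(F)$ that is a differential operator in $(F,\psi)$. Hamilton's theorem gives $\mathcal N$. ∎

*Proof of (b).* The set $\mathcal R_k$ of all tuples $\Phi^k(G)$ is a convex cone, and its interior $\mathcal Q_k$ is nonempty by (a). Hence $\mathcal Q_k+\overline{\mathcal R_k}\subset\mathcal Q_k$. Nash's theorem gives $g\in\mathcal Q_1$.

Fix an isometric embedding $e:M\to\mathbb R^{D'}$. To realize $Q\in\mathcal Q_k$ by an embedding, realize $Q-\epsilon^2\Phi^k(e)$ by any map and append $\epsilon e$.

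For the last claim, take $Q^*\in\mathcal Q_{k+1}$. For small $\epsilon$, realize $Q-\epsilon(Q_1^*,\dots,Q_k^*)$ by a map $G$. Then $\Phi^{k+1}(G)+\epsilon Q^*$ is a point $(Q,\psi_0)$ of $\mathcal Q_{k+1}$. It suffices to show that

$$
\big(0,\ \psi-\psi_0+Cb|v|^{2k+2}\big)\in\overline{\mathcal R_{k+1}}\qquad\text{for large }C. \tag{8}
$$

For smooth real functions $a$ and $\varphi$, consider the Nash twist $G_\omega=\omega^{-k-1}ae^{\mathrm i\omega\varphi}:M\to\mathbb C$. We have

$$
\Phi_j(G_\omega)=\omega^{-2k-2}\big|(\mathsf X+\mathrm i\omega\,d\varphi)^ja\big|^2 .
$$

No oscillating factor remains, so $\Phi^{k+1}(G_\omega)\to(0,\dots,0,a^2d\varphi^{2k+2})$ in $C^\infty$ as $\omega\to\infty$. We now write the form in (8) as a finite sum of such limits.

On $\mathbb R^{D'}$, the powers $\langle\alpha,v\rangle^{2k+2}$ span the forms of degree $2k+2$. Their average over unit vectors $\alpha$ is a positive multiple of $|v|^{2k+2}$. Any nonzero linear functional that is nonnegative on these powers is therefore positive on $|v|^{2k+2}$. So $|v|^{2k+2}$ is interior to the convex cone they generate. It follows that there is a finite identity

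$$
|v|^{2k+2}=\sum_i\beta_i\langle\alpha_i,v\rangle^{2k+2},\qquad\beta_i>0,
$$

in which the powers span.

Extend $\psi-\psi_0$ to ambient vectors by tangent projection. Expand it in this spanning set, with smooth coefficients $\psi_i(z)$. For large $C$, the functions $a_i=(Cb\beta_i+\psi_i)^{1/2}$ are smooth. With $\varphi_i=\langle\alpha_i,e\rangle$, the form in (8) equals $\sum_ia_i^2d\varphi_i^{2k+2}$. ∎

## D Proof of the Lower Bound

We prove Theorem 5.2. Put $k=m+p$ and $t=\sigma^2$. We may assume that $n>k$ and that $\mathcal U$ is open. By Proposition 4.3(a), choose $D$ and $(F,q_0)\in\mathcal U$ such that $\Phi^{k+1}$ has a smooth local right inverse $\mathcal N$ at $F$.

### D.1 Steering $m$ Coefficients

For $q$ near $q_0$ and vector fields $U=(U_{p+1},\dots,U_k)$ near zero, we construct an isometric embedding $\mathcal F(q,U)$. Start with $F^{(p)}=F$. For $j=p+1,\dots,k$, add

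$$
\iota_jR_q\big(V_j[F,q_0]+U_j-V_j[F^{(j-1)},q]\big)
$$

to entry $j+1$ of $\Phi^{k+1}(F^{(j-1)})$, and apply $\mathcal N$ to obtain $F^{(j)}$. Set $\mathcal F(q,U)=F^{(k)}$.

This map is smooth near $(q_0,0)$, and $\mathcal F(q_0,0)=F$. Its values have the same local shape of order $p+1$ as $F$. By Proposition 4.2(b) and (3),

$$
V_j[\mathcal F(q,U),q]-V_j[F,q_0]-U_j\in\mathfrak k,\qquad p<j\le k. \tag{9}
$$

### D.2 Cancellation Modulo Killing Fields

Let $E$ be a space of smooth mean-zero functions of dimension $m\dim\mathfrak k+1$, with norm $\|\phi\|=\|\nabla\phi\|_{L^2(M)}$. For $\phi\in E$ and vector fields $B=(B_{p+1},\dots,B_k)$, put

$$
q_{\phi,t}\propto q_0e^{t^k\phi},\qquad
F'=\mathcal F\big(q_{\phi,t},(t^{k-j}B_j)_j\big),\qquad
\Delta_j=V_j[F',q_{\phi,t}]-V_j[F,q_0].
$$

Each $\Delta_j$ is smooth in $(B,\phi,t)$. Moreover:

- $\Delta_0=t^k\nabla\phi$.
- For $1\le j\le p$, we may replace $F'$ by $F$ in $\Delta_j$. Since $V_j$ is polynomial in the derivatives of $\ell$, $\Delta_j$ is $t^k$ times a polynomial in $(\phi,t)$.
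- For $p<j\le k$, (9) gives $\Delta_j-t^{k-j}B_j\in\mathfrak k$.

Let $\mathsf M$ be the invertible matrix $(c_i^{2j})_{i\le m,\ p<j\le k}$. These facts give

$$
\sum_{j=0}^n(c_i^2t)^j\Delta_j=t^k\big[\nabla\phi+(\mathsf MB)_i+t\,\mathcal G_i(B,\phi,t)\big]+K_i(B,\phi,t), \tag{10}
$$

where

$$
\mathcal G_i=\sum_{1\le j\le p\ \text{or}\ k<j\le n}c_i^{2j}t^{j-k-1}\Delta_j,\qquad
K_i=\sum_{p<j\le k}(c_i^2t)^j\big(\Delta_j-t^{k-j}B_j\big)\in\mathfrak k .
$$

Both maps are smooth through $t=0$, and $\mathcal G(0,0,t)=0$.

We make the bracket in (10) small by a finite iteration:

$$
B^{(0)}=-\mathsf M^{-1}(\nabla\phi,\dots,\nabla\phi),\qquad
B^{(l+1)}=B^{(0)}-t\,\mathsf M^{-1}\mathcal G(B^{(l)},\phi,t).
$$

At $t=0$, every iterate equals $B^{(0)}$, which does not depend on $n$. Choose $\delta_0$ so that the corresponding instance is defined and lies in $\mathcal U$ whenever $\|\phi\|\le\delta_0$. By compactness of this ball, for small $|t|$ the iterates up to $B^{(n+1)}$ are defined, are smooth in $(\phi,t)$, and give instances in $\mathcal U$.

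If two successive iterates have the same $t$-derivatives at zero through order $l$, the chain rule shows that the next two agree through order $l+1$. Hence $B^{(n+1)}-B^{(n)}=O(t^{n+1})$ in every $C^a$ norm, uniformly in $\phi$. For $B=B^{(n)}$, the bracket in (10) equals $\big(\mathsf M(B^{(n)}-B^{(n+1)})\big)_i$, so it is $O(t^{n+1})$.

Write $F_{\phi,t}$ and $K_i(\phi,t)$ for the resulting embedding and Killing fields. The instances form a compact family, so Proposition 4.2(a) applies uniformly. It gives

$$
r_{c_i\sigma}[F_{\phi,t},q_{\phi,t}]=r_{c_i\sigma}[F,q_0]+K_i(\phi,t)+O(\sigma^{2n+2})\quad\text{in }C^n. \tag{11}
$$

### D.3 Removing the Killing Fields

Fix $t$ and $\delta\le\delta_0$. The sphere $\{\|\phi\|=\delta\}$ has the same dimension as $\mathfrak k^m$. By Borsuk-Ulam, it contains a $\phi$ with $K_i(\phi,t)=K_i(-\phi,t)$ for every $i$. Set

$$
(F^\pm,q^\pm)=(F_{\pm\phi,t},\,q_{\pm\phi,t}).
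$$

Both instances lie in $\mathcal U$ and have the local shape of order $p+1$ of $F$. By (11), their targets differ by $O(\sigma^{2n+2})$ in $C^n$, which is at most $\sigma^n$ for small $\sigma$. Since $F_{0,t}=F$ and the family is smooth, $\|F^+-F^-\|_{C^n}\le C_n\delta$. Finally, $\ell^+-\ell^-=2t^k\nabla\phi$ has $L^2$ norm $2\delta\sigma^{2k}$. This proves Theorem 5.2. ∎

For the total variation claim in Section 7, note that $q^+-q^-=2t^kq_0(\phi-\mathbb E_{q_0}\phi)+O(\delta^2t^{2k})$. The map $\phi\mapsto\mathbb E_{q_0}|\phi-\mathbb E_{q_0}\phi|$ is a norm on the finite-dimensional space $E$, so $\|q^+-q^-\|_{L^1}$ is of order $\delta\sigma^{2k}$.
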